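# Nested limit points for iterated dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Categorial Dependency Grammars (CDG) with iterated types cannot be identified in the limit from unlabelled structures, even when they are rigid (one type per word). Béchet and Foret asked how much information would make learning possible. We measure this information by the *team size* of a class: the least number of values that one piece of advice, given before the examples, must be able to take.

For rigid CDG over $n\ge2$ words and unlabelled dependency structures (names erased, nature and multiplicity of arcs kept), the team size is exactly $n$. It is exactly $n-1$ for projective grammars and for grammars in which words have a single governor. The team size is infinite, over a fixed vocabulary, in three neighbouring settings: 2-valued projective CDG from unlabelled structures, rigid single-governor CDG from strings, and rigid CDG with unrestricted potentials from labelled functor-argument structures. In the last setting even plain learnability was open. For rigid projective CDG from strings we prove a quadratic lower bound.

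**Keywords** Grammatical inference · Categorial grammar · Dependency grammar · Iterated types · Limit points · Team learning

## 1 Introduction

This paper measures how far some classes of dependency grammars are from being learnable from positive examples.

### 1.1 Categorial dependency grammars

A Categorial Dependency Grammar (Dekhtyar and Dikovsky 2008; Dekhtyar et al. 2015) assigns types to words. A type has a head, which names the incoming dependency, and arguments, which name the local outgoing ones. An *iterated* argument $A^*$ accepts any number of subordinates, as required for modifiers. A type also carries a *potential*, a string of valencies whose pairing creates discontinuous dependencies.

A learner may be shown dependency structures (DS), functor-argument structures (FA structures) or strings. Both kinds of structure may come with or without dependency names.

### 1.2 Grammatical inference

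We work in the model of Gold (1967). Classical categorial grammars with at most $k$ types per word are learnable from FA structures and from strings (Kanazawa 1998). Iteration changes this: Béchet et al. (2004) found a limit point among the string languages of rigid CDG.

Béchet and Foret (2021), following Béchet et al. (2010), extend this limit point to unlabelled structures. They also show that the $K$-star revealing CDG, which include the global simple $K$-star CDG, are learnable from labelled DS. Their Sect. 3.4 leaves open whether rigid or $k$-valued CDG are learnable from labelled FA structures. Their Sect. 3.5 asks how much information a learning algorithm needs.

A limit point only shows that *some* information is missing. To measure it, we give the learner advice about the target, in the spirit of Freivalds and Wiehagen (1979). Advice with $\tau$ possible values is the same as a *team* of $\tau$ learners, one of which must succeed (Smith 1982; Jain and Sharma 1996). Pitt (1989) related teams to randomized learners. Charikar et al. (2025) characterize the families that split into a given number of identifiable ones, using a recursive form of the condition of Angluin (1980). Our notion of depth is the negation of their condition. Annotating every example, as in Charikar et al. (2026), is a different resource from advice given once.

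### 1.3 Main results of the paper

Table 1 gives the team sizes that we obtain for rigid grammars.

**Table 1** Team sizes of rigid CDG over $n\ge2$ words (observations as in Definition 3)

| Rigid class | Labelled DS | Unlabelled DS | Labelled FA | Unlabelled FA | Strings |
|---|---|---|---|---|---|
| Projective | 1 | $n-1$ | 1 | $n-1$ | $\ge\lfloor (n-1)^2/4\rfloor+1$ |
| Single-governor | 1 | $n-1$ | 1 | $n-1$ | $\infty$ if $n\ge9$ |
| Unrestricted | 1 | $n$ | $\infty$ if $n\ge7$ | $\infty$ if $n\ge7$ | $\infty$ if $n\ge7$ |

In a rigid grammar the heads partition the vocabulary, and describing a partition takes $\Theta(n\log n)$ bits. The table shows that $\lceil\log_2 n\rceil$ bits of advice make up for all the labels of the DS, and that fewer bits do not. Without advice, the best success probability that a randomized learner can guarantee on unlabelled DS is exactly $1/n$.

This finiteness is fragile.

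- With two types per word, no finite advice suffices for unlabelled structures, even for projective grammars over three words (Theorem 10).
- With unrestricted potentials, no finite advice suffices for rigid grammars and labelled FA structures (Theorem 12). This answers the open question above negatively. For rigid single-governor grammars the answer is positive.
- Passing from FA structures to strings preserves finite elasticity (Kanazawa 1998), but it can turn a finite team size into an infinite one (Theorem 14).

Every grammar in our lower bounds is global simple 2-star. The obstructions therefore lie inside the smallest class learned from labelled DS by Béchet and Foret (2021). One entry of Table 1 is only a lower bound: we do not know whether rigid projective CDG have finite team size from strings.

### 1.4 Organization of the paper

Section 2 fixes the notions used. Sections 3 and 4 construct nested limit points for structures and for strings. Section 5 gives the algorithm behind the upper bounds, and Sect. 6 lists what remains open.

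## 2 Background

### 2.1 Categorial dependency grammars

We fix a vocabulary $W$ of $n$ words, known to the learner. Names are not fixed in advance.

**Definition 1 (Types and grammars)** A valency name $v$ gives two *positive* valencies ${\nearrow}v,{\nwarrow}v$ and two *negative* valencies ${\searrow}v,{\swarrow}v$. An *anchor* is an expression $\#(\nu)$ with $\nu$ negative. A *type* is an expression
$$\langle\alpha\mid H\mid\beta\rangle^P .$$
Its *head* $H$ is a local dependency name or an anchor. Its *potential* $P$ is a string of valencies. The *argument lists* $\alpha$ and $\beta$ consist of *mandatory* arguments (local names or anchors) and *iterated* arguments $A^*$, where $A$ is a local name. We write $H^P$ when both lists are empty, and we omit empty potentials. A *CDG* assigns a finite set of types to each word and has a distinguished local name $S$.

We list arguments in sentence order. The usual notation $[l_m\backslash\cdots\backslash l_1\backslash H/r_1/\cdots/r_p]^P$ thus becomes $\langle l_1\cdots l_m\mid H\mid r_p\cdots r_1\rangle^P$. An argument list is read as a regular expression.

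A proof in the CDG calculus splits into a local part and a condition on potentials (Dekhtyar and Dikovsky 2008; see Definition 3 and Theorem 1 in Béchet and Foret 2021). We use this description directly.

**Definition 2 (Analyses)** An *analysis* of a sentence chooses a type for each word occurrence and a projective tree on the occurrences, called the *skeleton*, subject to two conditions.

1. The root has head $S$. At each occurrence of type $\langle\alpha\mid H\mid\beta\rangle^P$, the heads of the left children match $\alpha$ and those of the right children match $\beta$.
2. The concatenation of the potentials is *balanced*. For each $v$, the symbols ${\nearrow}v$ (opening) and ${\searrow}v$ (closing) are well bracketed, and so are ${\swarrow}v$ (opening) and ${\nwarrow}v$ (closing). Matching brackets belong to different occurrences.

An *$H$-phrase* is the yield of a tree that satisfies condition 1 with root head $H$ in place of $S$.

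**Definition 3 (Observations)** An analysis can be observed in five ways.

- The *labelled DS* consists of the skeleton arcs, each labelled by the head of the child, and one discontinuous arc labelled $v$ for each matched pair of valencies named $v$. This arc goes from the positive valency to the negative one. Parallel arcs are counted with multiplicity.
- The *unlabelled DS* is obtained by erasing the names. Each arc keeps its nature: local, anchor or discontinuous.
- A *labelled FA structure* is a binary tree recording how the children of each skeleton node are attached, one at a time and nearest first on each side. The two sides may be interleaved in any way. Each binary node shows the side and the head of the attached child. Potentials are not shown.
- An *unlabelled FA structure* shows only the sides.
- The *string* is the sentence itself.

For a kind of observation $\Phi$, we write $\Phi(G)$ for the set of observations of the analyses of $G$. Each of the four kinds of structure determines the skeleton.

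**Definition 4 (Grammar classes)** A CDG is *$k$-valued* if each word has at most $k$ types, and *rigid* if it is 1-valued. It is *projective* if it has no valencies and no anchors. It is *single-governor* if each type either has a local head and no negative valency, or has a head $\#(\nu)$ and exactly one negative valency, namely $\nu$.

Projective grammars are single-governor. In the DS of a single-governor grammar, each occurrence other than the root has exactly one incoming arc that is not an anchor.

A grammar is *global simple 2-star* if, in each argument list, every name either occurs only iterated or occurs just once. This can be checked at sight for all the grammars of Sects. 3 and 4.

### 2.2 Learnability, teams and nested limit points

A *text* for a nonempty language is an infinite sequence whose set of elements is that language. An algorithm *learns* $\Phi(G)$ if, on every text for $\Phi(G)$, its hypotheses stabilize on a grammar $G'$ with $\Phi(G')=\Phi(G)$. Empty languages are ignored throughout.

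**Definition 5 (Team size and depth)** Let $\mathcal L$ be a family of languages. Its *team size* is the least $\tau$ for which there are $\tau$ algorithms such that each member of $\mathcal L$ is learned by one of them. It is $\infty$ if there is no such $\tau$.

Every $L\in\mathcal L$ has *depth* at least 1. It has depth at least $\delta+1$ if each finite subset of $L$ is contained in some $L'\subsetneq L$ of $\mathcal L$ that has depth at least $\delta$. The depth of $\mathcal L$ is the supremum of the depths of its members.

A randomized learner has *success probability* $p$ if, on every text for every member of $\mathcal L$, with probability at least $p$ all but finitely many of its hypotheses are correct. Choosing a member of a team of size $\tau$ at random gives success probability $1/\tau$.

The next lemma is the locking argument of Blum and Blum (1975), repeated. Its consequence for teams also follows from Charikar et al. (2025). The proof does not assume that the learner is computable.

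**Lemma 6** *If $\mathcal L$ has depth at least $\delta$, then no learner has success probability greater than $1/\delta$. Hence the team size is at least $\delta$.*

*Proof* Take a learner with success probability $p$ and fix $\epsilon>0$. Let $f_L(\sigma)$ be the probability that its hypothesis on the finite sequence $\sigma$ is correct for $L$. Along every text for $L$ we have $\liminf f_L\ge p$.

Call a finite sequence $\sigma$ over $L$ *$L$-locking* if $f_L(\sigma\rho)>p-\epsilon$ for every finite sequence $\rho$ over $L$. Every finite sequence over $L$ has an $L$-locking extension. Otherwise we could alternately append the next element of $L$ and a sequence that brings $f_L$ to at most $p-\epsilon$. The resulting text would have $\liminf f_L\le p-\epsilon$.

Choose $L_1$ of depth at least $\delta$ and an $L_1$-locking $\sigma_1$. Given $L_i$ and $\sigma_i$ with $i<\delta$, choose $L_{i+1}\subsetneq L_i$ of depth at least $\delta-i$ that contains the elements of $\sigma_i$. Extend $\sigma_i$ to an $L_{i+1}$-locking $\sigma_{i+1}$.

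Then $f_{L_i}(\sigma_\delta)>p-\epsilon$ for all $i$. The $L_i$ are distinct, so $\delta(p-\epsilon)\le1$. As $\epsilon$ is arbitrary, $p\le1/\delta$. □

### 2.3 Limit points for iterated types

We say that a sequence $(G^{(N)})_{N\ge1}$ *approximates* $G$ for $\Phi$ if three conditions hold:

- *inclusion*: $\Phi(G^{(N)})\subseteq\Phi(G)$ for all $N$;
- *strictness*: none of these inclusions is an equality;
- *exhaustion*: each element of $\Phi(G)$ belongs to $\Phi(G^{(N)})$ for all large $N$.

Suppose that $\mathcal G_1,\dots,\mathcal G_\delta$ are nonempty sets of grammars with nonempty languages, and that for $i<\delta$ each member of $\mathcal G_i$ is approximated by a sequence in $\mathcal G_{i+1}$. By downward induction on $i$, the languages of $\mathcal G_i$ have depth at least $\delta-i+1$. Any class containing these sets therefore has depth at least $\delta$.

The limit point of Béchet et al. (2004) is one such step. Two words share a head $X$ in $G$. They get different heads $A,B$ in $G^{(N)}$, and $X^*$ is replaced by $N$ alternations of $A^*$ and $B^*$. This step underlies all our constructions except that of Sect. 3.3. The question is how many times it can be nested.

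## 3 Nested limit points for structures

### 3.1 Rigid grammars and unlabelled structures

**Lemma 7** *Let $n\ge2$. The rigid projective CDG have depth at least $n-1$ for unlabelled DS and for unlabelled FA structures. The rigid CDG have depth at least $n$ for unlabelled DS.*

*Proof* Let $W=\{c,a_1,\dots,a_{n-1}\}$. For $1\le i\le n-1$, let $\mathcal G_i$ consist of the grammars
$$c\mapsto\langle\varepsilon\mid S\mid\pi\rangle,\qquad a_j\mapsto A_j\ \ (j<i),\qquad a_j\mapsto X\ \ (j\ge i),$$
where $\pi$ is a list over $A_1^*,\dots,A_{i-1}^*,X^*$ that contains $X^*$. It suffices to compare unlabelled skeletons.

Let $G\in\mathcal G_i$ with $i\le n-2$. Define $G^{(N)}\in\mathcal G_{i+1}$ by giving $a_i$ the head $A_i$ and replacing each $X^*$ by $(A_i^*X^*)^N$.

The sequences of words accepted by $(A_i^*X^*)^N$ in $G^{(N)}$ are accepted by $X^*$ in $G$. The converse holds for sequences of length at most $N$. This gives inclusion and exhaustion. For strictness, give $c$ the children $(a_ia_{n-1})^M$. This is possible in $G$ for every $M$, but in $G^{(N)}$ it requires a list of length at least $2M$.

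For the second claim, let $\mathcal G_i$, for $1\le i\le n$, consist of the grammars
$$c\mapsto\langle\varepsilon\mid S\mid\pi\rangle^{{\nearrow}v},\qquad a_j\mapsto A_j^{\,{\searrow}v}\ \ (j<i),\qquad a_j\mapsto S^{\,{\searrow}v}\ \ (j\ge i),$$
where $\pi$ is a list over $A_1^*,\dots,A_{i-1}^*,S^*$ that contains $S^*$. For $i<n$, define $G^{(N)}$ by giving $a_i$ the head $A_i$ and replacing each $S^*$ by $(A_i^*S^*)^N$.

There are no left arguments, so the root is the first word, and by balance this word is $c$. Changing the head of $a_i$ therefore removes no possible root. The potentials are the same in all these grammars, so balance and the discontinuous arcs depend only on the sentence. Inclusion and exhaustion follow as before.

For strictness, take the balanced sentence $c\,(c\,a_i)^M a_i$ with $M$ large, and attach all other occurrences to the first one. □

Lemmas 6 and 7 give the following bounds, which Sect. 5 shows to be exact.

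**Theorem 8** *Over $n\ge2$ words, the rigid projective CDG and the rigid single-governor CDG have team size at least $n-1$ from unlabelled DS and from unlabelled FA structures. The rigid CDG have team size at least $n$ from unlabelled DS.*

### 3.2 Two types per word

In a rigid grammar, separating two words affects every place where they are iterated together. With two types per word, these places can be treated one at a time.

For a list $\pi$ over $A^*,B^*,Z^*,D^*$, let $\|\pi\|\subseteq\{a,b,d\}^*$ be the language obtained by reading these arguments as $a^*,b^*,\{a,b\}^*,d^*$. Let $\Pi_i$ be the set of lists $\gamma\,(Z^*D^*)^i$, where $\gamma$ is a list over $A^*,B^*,D^*$.

**Lemma 9** *Let $i\ge1$ and $\pi=\gamma\,(Z^*D^*)^i\in\Pi_i$. Put*
$$\pi^{(N)}=\gamma\,(A^*B^*)^ND^*\,(Z^*D^*)^{i-1}\in\Pi_{i-1}.$$
*The languages $\|\pi^{(N)}\|$ are proper subsets of $\|\pi\|$, they increase with $N$, and their union is $\|\pi\|$.*

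*Proof* Only properness needs an argument. Take $M$ with $2M>|\pi^{(N)}|$ and let $u=((ab)^Md)^i$, which belongs to $\|\pi\|$.

Suppose that $u$ matches $\pi^{(N)}$. Each of its $i$ factors $(ab)^M$ has a letter matched by some $Z^*$, since otherwise that factor alone uses $2M$ arguments. One $Z^*$ cannot serve two factors, because it does not match $d$. But $\pi^{(N)}$ has only $i-1$ arguments $Z^*$. □

**Theorem 10** *Over $n\ge3$ words, the 2-valued projective CDG have infinite depth, hence infinite team size, from unlabelled DS, from unlabelled FA structures and from strings.*

*Proof* Consider the grammars
$$a\mapsto A,\ Z\qquad b\mapsto B,\ Z\qquad d\mapsto D,\ \langle\varepsilon\mid S\mid\pi\rangle .$$
Here and below, any further words of $W$ receive no type. The string language is $d\,\|\pi\|$. In every analysis, all other occurrences are children of the first one, so the string determines both unlabelled structures. By Lemma 9, the lists in $\Pi_{\delta-1},\dots,\Pi_0$ give sets $\mathcal G_1,\dots,\mathcal G_\delta$ as in Sect. 2.3, for every $\delta$. □

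### 3.3 Labelled functor-argument structures

A labelled FA structure shows all the heads and hides the potentials. Valencies behave like counters (see Dekhtyar et al. 2015). We use one counter to hide a rational slope.

For a positive fraction $q=p/r$ in lowest terms with $r$ odd, let $G_q$ be the rigid grammar
$$\begin{aligned}
c&\mapsto\langle\varepsilon\mid S\mid X\,E\rangle^{({\nearrow}v)^{r}} & e&\mapsto E^{\,({\searrow}v)^{r}}\\
a&\mapsto\langle\varepsilon\mid X\mid X\,A\rangle^{({\nearrow}v)^{2p}} & a'&\mapsto A^{\,({\searrow}v)^{2p}}\\
b&\mapsto\langle\varepsilon\mid X\mid X\,B\rangle^{({\searrow}v)^{2r}} & b'&\mapsto B^{\,({\nearrow}v)^{2r}}\\
z&\mapsto X.
\end{aligned}$$
For $u\in\{a,b\}^*$, let $\tilde u$ be the reversal of $u$ with all letters primed.

**Lemma 11** *The sentences of $G_q$ are the strings $c\,u\,z\,\tilde u\,e$ such that every prefix $w$ of $u$ satisfies*
$$|w|_b<q\,|w|_a+\tfrac12 .$$
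*Each has exactly one labelled FA structure, which does not depend on $q$.*

*Proof* By induction, the $X$-phrases are the strings $uz\tilde u$, each with a unique tree. So the $S$-phrases are the strings $cuz\tilde ue$. All arguments are on the right, so the FA structure is unique.

After $cw$, the number of opening brackets minus the number of closing ones is
$$r+2p|w|_a-2r|w|_b .$$
The factor $\tilde u$ runs through the same values in reverse order, and $e$ closes the last $r$ brackets. No word carries both kinds of bracket. The potential is thus balanced exactly when all these values are nonnegative. They are odd, so this means that they are positive. Dividing by $2r$ gives the stated condition. □

**Theorem 12** *Over $n\ge7$ words, the rigid CDG with unrestricted potentials have infinite depth, hence infinite team size, from labelled FA structures, from unlabelled FA structures and from strings. This holds with one valency name and no iterated argument.*

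*Proof* Let $q'<q$. By Lemma 11, every sentence of $G_{q'}$ is a sentence of $G_q$, with the same structure.

The inclusion is strict. Take $i$ with $(q-q')i\ge1$, an integer $j$ with $q'i+\frac12\le j<qi+\frac12$, and $u=a^ib^j$.

A given sentence of $G_q$ satisfies finitely many strict inequalities, so it belongs to $G_{q'}$ for all $q'$ close enough to $q$. Fractions with odd denominator are dense. Every $G_q$ is therefore approximated by grammars of the same family, and we may take this family for each of $\mathcal G_1,\dots,\mathcal G_\delta$. □

In particular, the $k$-valued CDG are not learnable from labelled FA structures for any $k\ge1$.

**Remark** The grammars $G_q$ give words many incoming arcs, some of them parallel. Theorem 22 shows that no such example exists among rigid single-governor grammars. Béchet et al. (2004) proved that rigid iteration-free CDG are learnable from strings, before the generalized CDG of Dekhtyar and Dikovsky (2008) were introduced. By Theorem 12, that statement does not extend to unrestricted potentials.

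## 4 Nested limit points for strings

### 4.1 Single-governor grammars

Section 3.2 used words with two heads. A rigid grammar has no such word, but it can have a *string* that is a phrase for two heads. We build two such strings, and use valencies to exclude unwanted combinations of their letters.

Write $\#_i$ for $\#({\searrow}v_i)$. For a list $\pi$ over $A^*,B^*,Z^*,D^*$, let $G_\pi$ be the following rigid single-governor grammar on nine words:
$$\begin{aligned}
a&\mapsto\langle\#_0\mid A\mid Z\rangle^{{\nearrow}v_1} & x&\mapsto\langle\#_1\mid Z\mid\varepsilon\rangle^{{\nearrow}v_2}\\
b&\mapsto\langle\#_0\mid B\mid Z\rangle^{{\nearrow}v_1} & y&\mapsto\langle A^*B^*Z^*\#_2\mid Z\mid\varepsilon\rangle^{{\nearrow}v_0}\\
d&\mapsto\langle\#_0\mid D\mid\varepsilon\rangle^{{\nearrow}v_0} & c&\mapsto\langle\varepsilon\mid S\mid\pi\,\#_0\rangle^{{\nearrow}v_0}\\
h_i&\mapsto\#_i^{\,{\searrow}v_i}\quad(i=0,1,2).
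\end{aligned}$$
Define the *bold letters*
$$\mathbf a=h_0a,\quad\mathbf b=h_0b,\quad\mathbf d=h_0d,\quad\mathbf x=h_1x,\quad\mathbf y=h_2y .$$
Let $g$ be the injective morphism with $g(a)=\mathbf{axy}$, $g(b)=\mathbf{bxy}$ and $g(d)=\mathbf d$.

**Lemma 13** *The string language of $G_\pi$ is $c\;g(\|\pi\|)\;h_0$.*

*Proof* **The potential.** Consider a tree satisfying condition 1 of Definition 2. The name $S$ is never an argument, so $c$ occurs only as the root. It is the first word, and the last word is its child $h_0$. Every occurrence of $a,b,d,x,y$ is immediately preceded by its child $h_i$, and there are no further occurrences of the $h_i$. The sentence is thus $c\,u\,h_0$, with $u$ a string of bold letters.

Opening and closing brackets alternate in its potential. The potential is therefore balanced exactly when each closing bracket has the name of the opening bracket just before it. By the lexicon, this means that
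$$u\in\{\mathbf{axy},\mathbf{bxy},\mathbf d\}^*.$$

**Every string of $c\,g(\|\pi\|)\,h_0$ is generated.** The string $\mathbf{axy}$ is an $A$-phrase, in which $a$ takes the $Z$-phrase $\mathbf{xy}$. It is also a $Z$-phrase, in which $y$ takes the $A$-phrase $\mathbf{ax}$. Likewise $\mathbf{bxy}$ is both a $B$-phrase and a $Z$-phrase, and $\mathbf d$ is a $D$-phrase. So condition 1 can be met, and the potential is balanced by the first step.

**The phrases of an analysis.** Now fix an analysis of $c\,u\,h_0$ and consider the yields of its subtrees. An $A$-, $B$- or $Z$-phrase contains no $\mathbf d$ and ends with $\mathbf x$ or $\mathbf y$. The only $Z$-phrase ending with $\mathbf x$ is $\mathbf x$ itself.

Take an occurrence of $y$ and its children other than $h_2$. If there are none, its phrase is $\mathbf y$. Otherwise the phrase of the last one ends with $\mathbf x$, since $\mathbf y$ always follows $\mathbf x$ in $u$. There are two cases.

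- The last child has head $Z$. Its phrase is then $\mathbf x$. This letter is preceded by $\mathbf a$ or $\mathbf b$, with which no phrase ends. So there is no other child, and the phrase of $y$ is $\mathbf{xy}$.
- The last child has head $A$ or $B$. By the order of the list $A^*B^*Z^*$, so do all the earlier ones. The phrase of $y$ then begins with $\mathbf a$ or $\mathbf b$, so it belongs to $\{\mathbf{axy},\mathbf{bxy}\}^+$.

The $Z$-phrases of the analysis are thus among $\mathbf x$, $\mathbf y$, $\mathbf{xy}$ and $\{\mathbf{axy},\mathbf{bxy}\}^+$. An $A$-phrase is $\mathbf a$ followed by a $Z$-phrase that begins with $\mathbf x$, so it is $\mathbf{ax}$ or $\mathbf{axy}$. Similarly a $B$-phrase is $\mathbf{bx}$ or $\mathbf{bxy}$.

**The children of the root.** Read their phrases from left to right. A phrase that begins with $\mathbf a$, $\mathbf b$ or $\mathbf d$ is an image under $g$, unless it is $\mathbf{ax}$ or $\mathbf{bx}$. In that case the next phrase begins with $\mathbf y$, so it is the $Z$-phrase $\mathbf y$. Merge the two into the $Z$-phrase $\mathbf{axy}$ or $\mathbf{bxy}$.

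Each merge deletes one name from the sequence of heads. The sequence still matches $\pi$, because all arguments of $\pi$ are iterated. At the end, the children with heads $A,B,D$ yield $g(a),g(b),g(d)$, and those with head $Z$ yield elements of $g(\{a,b\}^+)$. Hence $u\in g(\|\pi\|)$. □

Since $g$ is injective, Lemmas 9 and 13 show that $(G_{\pi^{(N)}})_N$ approximates $G_\pi$ for strings whenever $\pi\in\Pi_i$ with $i\ge1$. As in Theorem 10, we obtain the following result.

**Theorem 14** *Over $n\ge9$ words, the rigid single-governor CDG have infinite depth, hence infinite team size, from strings.*

### 4.2 Projective grammars

Strings are harder than structures even without valencies. A word can absorb its right neighbour as a subordinate, which hides an alternation from the root. There are quadratically many such abilities, and they can be removed one by one.

**Lemma 15** *Let $p,q\ge1$. Over $p+q+1$ words, the rigid projective CDG have depth at least $pq+1$ for strings.*

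*Proof* Let $\eta=Y_1^*\cdots Y_q^*$. Given $E\subseteq\{1,\dots,p\}\times\{1,\dots,q\}$, let $\eta_i$ be the sublist of $\eta$ formed by the $Y_j^*$ with $(i,j)\in E$. Consider the grammars
$$x_i\mapsto\langle\varepsilon\mid X_i\mid\eta_i\rangle,\qquad y_j\mapsto\langle\varepsilon\mid Y_j\mid\eta\rangle,\qquad c\mapsto\langle\varepsilon\mid S\mid\eta\pi_1\,\eta\pi_2\cdots\eta\pi_p\rangle,$$
where $\pi_i$ is a list over $X_i^*,Y_1^*,\dots,Y_q^*$ that contains $X_i^*$.

A $Y_j$-phrase is $y_j$ followed by an arbitrary string over $\{y_1,\dots,y_q\}$. An $X_i$-phrase is either $x_i$ alone, or $x_i$ followed by a $Y_j$-phrase with $(i,j)\in E$.

Let $G$ be such a grammar and let $(i,j)\in E$. Define $G^{(N)}$ by removing $(i,j)$ from $E$ and replacing each $X_i^*$ by $(X_i^*Y_j^*)^N$. We show that this sequence approximates $G$.

*Exhaustion.* In an analysis in $G$, split each $X_i$-phrase of the form $x_iy_ju$ into $x_i$ and $y_ju$. This gives an analysis in $G^{(N)}$ as soon as $N$ is at least the length of the sentence.

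*Inclusion.* Take an analysis in $G^{(N)}$. The phrases of the children of $c$ are also phrases of $G$, with the same heads. Consider the children matched by the modified segment $\eta\pi_i$. Process from left to right those that are matched by an inserted $Y_j^*$.

If such a child is the first of the segment, match it with the $Y_j^*$ of $\eta$ instead. Otherwise append its phrase to that of the preceding child, whose head is $X_i$ or some $Y_{j'}$. The result is a phrase of $G$ with that same head, because $(i,j)\in E$. At the end no inserted $Y_j^*$ is used, and we have an analysis in $G$.

*Strictness.* The string $c\,(x_iy_j)^M$ is generated by $G$. In $G^{(N)}$, each of its occurrences of $x_i$ must be a child of $c$ and has no child itself. So $c$ has $2M$ children with alternating heads, which is impossible for large $M$.

The grammars with $|E|=pq,\ pq-1,\dots,0$ now form $pq+1$ sets as in Sect. 2.3. □

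Choosing $p+q=n-1$ with $|p-q|\le1$ gives the following bound, which is trivial for $n=2$.

**Theorem 16** *Over $n\ge2$ words, the rigid projective CDG have team size at least $\lfloor(n-1)^2/4\rfloor+1$ from strings.*

## 5 Learning with advice

We now show that Theorem 8 cannot be improved. Throughout this section, $\mathcal C$ is one of the three rigid classes of Table 1 and $\Phi$ is one of the four kinds of structure. If $\Phi$ is a kind of FA structure, we require $\mathcal C$ to be the projective or the single-governor class.

### 5.1 Alternation in rows

A *row* of a skeleton is the sequence of left children, or of right children, of one node. We read it as a string of words or, in an analysis, as a string of heads. A *block* of a string is a maximal factor that repeats one symbol.

**Definition 17 (Alternation graphs)** Let $T$ be a set of structures and $\theta\ge0$ an integer. The graph $\Gamma_\theta(T)$ on $W$ joins distinct words $a,b$ if $(ab)^{\theta+1}$ or $(ba)^{\theta+1}$ is a subsequence of some row in $T$. The graph $\Gamma_\infty(T)$ has the edges common to all the $\Gamma_\theta(T)$. We write $\kappa(T)\in\{1,\dots,n\}$ for its number of connected components.

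The advice for a target language $L$ will be $\kappa(L)$.

**Example 1** Let $W=\{a,b,c\}$. For the grammar $a\mapsto X$, $b\mapsto X$, $c\mapsto\langle\varepsilon\mid S\mid X^*\rangle$, the components are $\{a,b\}$ and $\{c\}$, so $\kappa=2$. For $a\mapsto A$, $b\mapsto B$, $c\mapsto\langle\varepsilon\mid S\mid(A^*B^*)^N\rangle$, we have $\kappa=3$ for every $N$. The advice separates the limit point from its approximations without bounding $N$.

**Lemma 18** *If $G$ is rigid, any two distinct words in the same component of $\Gamma_\infty(\Phi(G))$ have the same head.*

*Proof* It suffices to consider an edge $\{a,b\}$. If $a$ and $b$ had different heads, a row with the subsequence $(ab)^N$ or $(ba)^N$ would have at least $2N$ blocks of heads. But the number of blocks is at most the length of the argument list that the row matches. So $N$ would be bounded. □

The next lemma turns a bound on alternation into a bound on the length of types. It uses the familiar idea of preserving all short subsequences (Simon 1975). Put
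$$f(s,m)=s+(s+1)\,m\,(n+1)^m .$$

**Lemma 19** *Let $\alpha$ be an argument list with at most $s$ mandatory arguments and at most $n$ distinct iterated names, and let $m\ge1$. By deleting iterated arguments, one obtains a list of length at most $f(s,m)$ that still accepts every string with at most $m$ blocks accepted by $\alpha$.*

*Proof* Write $\alpha=\gamma_0C_1\gamma_1\cdots C_r\gamma_r$, where $r\le s$, the $C_i$ are mandatory and the $\gamma_i$ consist of iterated arguments. Each $\gamma_i$ has at most $(n+1)^m$ distinct subsequences of length at most $m$. Mark one occurrence of each, and delete the unmarked iterated arguments. The remaining list has length at most $f(s,m)$.

Let $u_0C_1u_1\cdots C_ru_r$ have at most $m$ blocks, with $u_i$ matching $\gamma_i$. If the blocks of $u_i$ have the names $D_1,\dots,D_l$, then $l\le m$ and $D_1^*\cdots D_l^*$ is a subsequence of $\gamma_i$. An occurrence of this subsequence has been kept. □

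### 5.2 Inference algorithm

The *weight* of a structure is its number of word occurrences plus its number of visible discontinuous arcs. We fix effective orderings of names and of grammars.

> **Algorithm $\mathcal A_j$** (advice $j\in\{1,\dots,n\}$)
>
> **Input:** the first $t$ examples of a text, forming a set $T$.
>
> 1. Let $s$ be the largest weight of an example in which some word appears for the first time.
> 2. Compute $m$ by the first rule that applies.
>    - If the examples are labelled, $m$ is the least positive bound on the number of blocks of labels in the rows of $T$.
>    - If every word of $W$ is the root of some example, $m=1$.
>    - Otherwise $m=n^2\theta+1$, where $\theta$ is least such that $\Gamma_\theta(T)$ has at least $j$ components.
> 3. Let $\mathcal H$ be the set of grammars in $\mathcal C$ whose argument lists have length at most $f(s,m)$, whose potentials have length at most $s$, and whose names are allowed. The allowed names are $S$, the names visible in $T$, and the first $n(s+1)$ other names of each sort (local and valency).
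> 4. Among the $G'\in\mathcal H$ with $T\subseteq\Phi(G')$, return the first one that generates the fewest structures with at most $t$ word occurrences. If there is none, return the empty grammar.

Every step is effective. The graph $\Gamma_\theta(T)$ has no edge for large $\theta$, the set $\mathcal H$ is finite, and a grammar has finitely many analyses of each length. The algorithm is an exhaustive search, and we claim neither efficiency nor incrementality for it.

### 5.3 Learnability properties

Fix $G\in\mathcal C$ and a text for $L=\Phi(G)$. Call $m$ *valid* if every row of every analysis of $G$ has at most $m$ blocks of heads.

**Lemma 20** *The value of $m$ computed by $\mathcal A_j$ stabilizes on a valid number in each of these cases:*

1. *the examples are labelled;*
2. *$j=\kappa(L)$;*
3. *$G$ is single-governor, $n\ge2$ and $\kappa(L)=1$.*

*Proof* In case 1, the labels in a row are its heads. So $m$ is nondecreasing, it is bounded because the argument lists of $G$ are finite, and its final value is valid.

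Assume now that the examples are unlabelled. If every word is the root of a structure of $L$, then all heads are $S$, and $m$ stabilizes on the valid value 1.

Case 3 is of this kind. Indeed, $\Gamma_\infty(L)$ is connected, so every word occurs in $L$. By Lemma 18 all words have the same head, which must be $S$. As $G$ is single-governor, it has no negative valency. By balance it has no positive valency either. The subtree below any occurrence is then itself an analysis, so every word is a root.

It remains to treat case 2 when some word is never a root. For large $\theta$ we have $\Gamma_\theta(L)=\Gamma_\infty(L)$. So there is a least $\theta_0$ such that $\Gamma_{\theta_0}(L)$ has at least $j$ components. From some point on, $\Gamma_\theta(T)=\Gamma_\theta(L)$ for all $\theta\le\theta_0$, and the algorithm chooses $\theta_0$.

The graph $\Gamma_{\theta_0}(L)$ contains $\Gamma_\infty(L)$ and has at least as many components. The two graphs therefore have the same components. By Lemma 18, words $a,b$ with different heads are not joined in $\Gamma_{\theta_0}(L)$. Hence the factor $ab$ occurs at most $\theta_0$ times in any row. The head changes at most $n^2\theta_0$ times along a row, so $n^2\theta_0+1$ is valid. □

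**Lemma 21** *If $m$ stabilizes on a valid number, then $\mathcal A_j$ stabilizes on a grammar for $L$.*

*Proof* The number $s$ stabilizes once all the words used in $L$ have appeared. The set of visible names also stabilizes, and hence so does $\mathcal H$. We first show that the final $\mathcal H$ contains a grammar for $L$.

Let $w$ be a word used in $L$, and consider an analysis of the first example that contains it. Each mandatory argument of $w$ is filled by a child, so there are at most $s$ of them. The valencies of one occurrence of $w$ belong to distinct discontinuous arcs. For DS, these arcs are counted in the weight. For FA structures, $G$ is single-governor, so there are no more discontinuous arcs than word occurrences. In both cases the potential of $w$ has length at most $s$.

Remove from $G$ the types of the unused words. Remove the iterated arguments whose name is not the head of a remaining word. Then shorten every argument list by Lemma 19. These deletions create no analysis, and they destroy none because $m$ is valid.

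Every remaining argument names the head of a remaining word. The grammar thus has at most $n$ local names and at most $n(s+1)$ valency names, counting those inside anchors. Rename injectively the names that are invisible in $L$, other than $S$, using the spare names of step 3. The result belongs to $\mathcal H$ and generates $L$.

Finally, consider any $G'\in\mathcal H$. If $L\not\subseteq\Phi(G')$, then $G'$ is eventually inconsistent with $T$. If $L\subsetneq\Phi(G')$, then for all large $t$ it generates more structures with at most $t$ word occurrences than a grammar for $L$ does. As $\mathcal H$ is finite, step 4 eventually always returns the first grammar for $L$ in $\mathcal H$. □

**Theorem 22** *Let $n\ge2$.*

1. *The rigid CDG have team size 1 from labelled DS and team size exactly $n$ from unlabelled DS.*
2. *The rigid projective CDG and the rigid single-governor CDG have team size 1 from labelled DS and from labelled FA structures. They have team size exactly $n-1$ from unlabelled DS and from unlabelled FA structures.*

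*In each case, the best success probability of a randomized learner is the inverse of the team size.*

*Proof* We apply Lemmas 20 and 21. With labels, $\mathcal A_1$ suffices. Without labels, $\mathcal A_{\kappa(L)}$ learns $L$, so $\mathcal A_1,\dots,\mathcal A_n$ form a team. For single-governor grammars, including projective ones, $\mathcal A_2$ also learns the languages with $\kappa(L)=1$, so $\mathcal A_1$ can be dropped. Lemmas 6 and 7 give the matching bounds on team size and on success probability. □

In particular, rigid projective CDG over two words are learnable from unlabelled FA structures. For this class, the hypothesis of at least three words in Theorem 15 of Béchet and Foret (2021) is necessary.

## 6 Conclusion

For rigid CDG and dependency structures, the information lost with the labels is worth exactly one number between 1 and $n$. The known limit point is the first step of a nesting that must stop, since each step splits a component of the alternation graph. The nesting can continue indefinitely when words have two types, when unrestricted potentials are hidden, or when grammars with discontinuous dependencies are seen only through their strings. In those cases no finite advice suffices, and no positive success probability can be guaranteed.

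The main remaining question concerns rigid projective CDG and strings. Their team size is at least quadratic in $n$, and we have no upper bound. The construction of Sect. 4.1 uses valencies to force the blocks $\mathbf{axy}$ and $\mathbf{bxy}$, and we do not know whether local arguments alone can achieve a comparable effect. We have also not tried to minimize the vocabularies in Theorems 12 and 14.
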